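\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\C{{\mathbb C}}
\def\D{{\mathbb D}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\1{{\bf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Products of Random Matrices with I.I.D. Entries\\ and Determinantal Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a product of $n\geq1$ rectangular random matrices whose entries are all independent with one non-degenerate complex law. The product is $N\times N$ and the inner dimensions are at least $N$. We prove that for any single $N\geq3$ its eigenvalues form a determinantal Coulomb gas, with an arbitrary weight, if and only if the entries are centred circular Gaussians. No moment, symmetry or smoothness is assumed. If the entries have a positive continuous density which is $O(|x|^{-2-\epsilon})$, the same holds for determinantal processes with an arbitrary kernel. For every $N\geq2$, matrices with independent complex Cauchy entries and their products are not determinantal, in contrast with Cauchy-Lorentz matrices.
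\end{abstract}

\section{Introduction}
Few non-Hermitian random matrices have an explicit eigenvalue distribution at finite size. The first example is the complex Gaussian matrix of Ginibre \cite{gi}. Others are the ratio of two such matrices, or spherical ensemble \cite{kr}, their products \cite{ab}, and products with rectangular or inverted factors \cite{arrs,ik}. In each case the joint density is a squared Vandermonde determinant times a product of weights. We call such a law a Coulomb gas. It is a determinantal point process.

Bouali \cite{bo} studies the Coulomb gas attached to a product of Cauchy-Lorentz matrices. His abstract describes the factors as having independent Cauchy entries, while his computations concern a unitarily invariant density, a negative power of $\det(1+XX^*)$. These are different models. In the square case the invariant model with his weight is built from the spherical ensemble, whose entries have the complex Cauchy density $\pi^{-1}(1+|x|^2)^{-2}$ but are dependent. So one may ask whether the determinantal structure survives when the Cauchy entries really are independent. More generally, for which laws of the entries does a product of i.i.d.\ matrices have determinantal eigenvalues?

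We know of no earlier answer, even for one factor. The closest result is the characterisation of the Gaussian ensembles by independence and invariance, due to Porter and Rosenzweig (see \cite[Chapter 2]{me}). Its hypothesis bears on the law of the whole matrix, while ours bears only on the eigenvalues. Kieburg and K\"osters \cite{kk} obtained a large class of Coulomb gases from bi-unitarily invariant matrices, so there is no such rigidity without independence. For non-Gaussian independent entries, determinantal processes are known to appear as $N\to\infty$, under moment assumptions, for one matrix \cite{mo}, for products \cite{kov} and for ratios \cite{vi}. These limit theorems do not decide what happens at finite $N$.

Here we show that for any number of factors and any fixed $N\geq3$, the only non-degenerate i.i.d.\ entries which give a Coulomb gas are the centred circular Gaussian ones. For entries with a positive continuous density of decay $O(|x|^{-2-\epsilon})$, no other determinantal process can occur either.

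In section two, we state the results, including what we obtain for $N=2$. In section three, we show that the repulsion between large eigenvalues forces the entries to have all moments. In section four, orthogonal polynomials give two families of identities valid for every weight with finite moments. In section five, these identities determine the law of the entries. In section six, we pass to arbitrary kernels by a conformality argument. The continuity of the eigenvalue density needed there is proved in the appendices.

\section{Density of eigenvalues}
Fix $n\geq1$, $N\geq2$ and integers $N_i\geq N$ with $N_1=N_{n+1}=N$. Let $x$ be a complex random variable which is not almost surely constant. For $i=1,\dots,n$ let $X_i$ be an $N_i\times N_{i+1}$ matrix. We assume that the $D=\sum_iN_iN_{i+1}$ entries are independent copies of $x$, and we put
$$Y=X_1X_2\cdots X_n.$$
Let $z_1,\dots,z_N$ be the eigenvalues of $Y$ in uniformly random order, and $\Delta(z)=\prod_{i<j}(z_i-z_j)$. The letters $c,C$ denote positive constants which may change from line to line, and $\C^*=\C\setminus\{0\}$.

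We say that the eigenvalues form a \emph{Coulomb gas} if their law is
\begin{equation}\label{gas}
\frac1Z|\Delta(z)|^2\,d\nu(z_1)\cdots d\nu(z_N),\qquad 0<Z<\infty,
\end{equation}
for some $\sigma$-finite Borel measure $\nu$ on $\C$. When their law has a density, we say that they are \emph{determinantal} if there is a Borel function $K:\C^2\to\C$ such that for every $k\geq1$ the $k$-point correlation function, with respect to Lebesgue measure, is
$$\rho_k(z_1,\dots,z_k)=\det_{1\leq i,j\leq k}K(z_i,z_j).$$
The kernel need not be Hermitian or continuous. We call $x$ a \emph{centred circular Gaussian} if its density is $(\pi v)^{-1}e^{-|x|^2/v}$ for some $v>0$. In that case (\ref{gas}) holds, with $\nu$ absolutely continuous, by \cite[Theorem 2]{arrs}. Our main result is the converse.

\begin{theorem}\label{t1}
Suppose that the eigenvalues of $Y$ form a Coulomb gas.
\begin{enumerate}
\item[(i)] All absolute moments of $x$ are finite.
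\item[(ii)] If $N\geq3$, then $x$ is a centred circular Gaussian.
\item[(iii)] If $N=2$, the same holds provided that $n=1$, or $\E x=0$, or $\E(x-\E x)^2=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
Suppose that $x$ has a continuous density $\varphi$ such that, for some $\epsilon>0$,
\begin{equation}\label{reg}
0<\varphi(x)\leq C(1+|x|)^{-2-\epsilon},\qquad x\in\C.
\end{equation}
If the eigenvalues of $Y$ are determinantal, then they form a Coulomb gas. Hence for $N\geq3$ they are determinantal if and only if $x$ is a centred circular Gaussian.
\end{theorem}

Theorem \ref{t1}(i) and Theorem \ref{t2} settle the Cauchy case at once.

\begin{corollary}
Let $n\geq1$ and $N\geq2$. If $x$ has a real or complex Cauchy law, the eigenvalues of $Y$ are not a Coulomb gas for any weight. If $x$ has the density $\pi^{-1}(1+|x|^2)^{-2}$ or $(2\pi)^{-1}(1+|x|^2)^{-3/2}$, they are not determinantal for any kernel.
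\end{corollary}

\begin{remark}
{\rm For $N=2$ and $n\geq2$ we leave open the laws with all moments for which $\E x$ and $\E(x-\E x)^2$ are both non-zero. Identical distribution of the entries cannot simply be dropped: the Hessenberg form of a Ginibre matrix has independent entries, not all Gaussian, and the same eigenvalues.}
\end{remark}

We shall work with the elementary symmetric functions $e_k$ of the eigenvalues, with $e_0=1$ and $e_k=0$ for $k>N$. By the Cauchy-Binet formula,
\begin{equation}\label{cb}
e_k=\sum_{I_1,\dots,I_n}\ \prod_{i=1}^n\det X_i[I_i,I_{i+1}],
\end{equation}
where $I_i\subset\{1,\dots,N_i\}$ has $k$ elements and $I_{n+1}=I_1$. So a monomial of $e_k$ is given by such sets and by bijections $I_i\to I_{i+1}$. Its coefficient is the sign of the composite permutation of $I_1$. In particular $e_k$ is homogeneous of degree $nk$ and multi-affine, that is, of degree at most one in each entry.

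Since $x$ is not constant, induction on the number of variables shows that a non-zero multi-affine polynomial in the entries is non-zero with positive probability. Hence $e_0,\dots,e_N$ are linearly independent as random variables.

\section{Tail of the entries}
Let $r_1\geq r_2$ be the two largest moduli among $z_1,\dots,z_N$.

\begin{lemma}\label{rep}
For every law of the form (\ref{gas}) there is $C$ such that, for $R\geq1$,
$$\P(r_2>R)\leq CR^{-2}\,\P(r_1>R)^2.$$
\end{lemma}
\proof By Fubini's theorem there are distinct points $w_1,\dots,w_N$ such that the $N$ polynomials $\prod_{j\neq i}(z-w_j)$ belong to $L^2(\nu)$. Hence so does every polynomial of degree less than $N$. By Andr\'eief's formula the Gram determinant of $1,\dots,z^{N-1}$ is $Z/N!>0$. Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials. The first two correlation functions with respect to $\nu$ are
$$\rho_1(z)=\sum_k|p_k(z)|^2,\qquad \rho_2(z,w)=\sum_{j<k}|p_j(z)p_k(w)-p_k(z)p_j(w)|^2.$$
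Since $z^{N-1}$ is a combination of the $p_k$, we have $\rho_1(z)\geq c|z|^{2N-2}$. In the second sum $j\leq N-2$, so for $|z|,|w|>R$,
$$\rho_2(z,w)\leq CR^{-2}|zw|^{2N-2}\leq CR^{-2}\rho_1(z)\rho_1(w).$$
We integrate and use $\int_{|z|>R}\rho_1\,d\nu\leq N\,\P(r_1>R)$.\fin

\noindent{\bf Proof of Theorem \ref{t1}(i).} Let $a=(X_1)_{11}$ and $b=(X_1)_{22}$. By (\ref{cb}),
$$e_2=\beta ab+\beta_1a+\beta_2b+\beta_0,$$
where the coefficients are multi-affine in the other entries and $\beta$ is not the zero polynomial. For $L$ large, the event $A$ that the other entries are bounded by $L$ and that $|\beta|\geq1/L$ has positive probability. It is independent of $(a,b)$.

Suppose that $A$ occurs and $|a|,|b|>R$, with $R$ large. Then $|e_2|\geq c|ab|$ and $r_1\leq\|Y\|\leq C\max(|a|,|b|)$. Since $|e_2|\leq\binom N2r_1r_2$, we get $r_2>cR$. By Lemma \ref{rep},
$$\P(A)\,\P(|x|>R)^2\leq\P(r_2>cR)\leq CR^{-2}\,\P(\|Y\|>cR)^2.$$
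Assume that $\E|x|^p<\infty$ for some $p\geq0$. Then $\E\|Y\|^p\leq\prod_i\E\|X_i\|^p<\infty$, so $\P(|x|>R)\leq CR^{-1-p}$, and $\E|x|^{p+1/2}<\infty$. Starting from $p=0$ we obtain all moments.\fin

\section{Orthogonal polynomials}
In this section and the next we assume (\ref{gas}). The measure $\nu$ then has all moments, because $\rho_1\geq|p_0|^2>0$ and $\int|z|^p\rho_1\,d\nu\leq N\,\E\|Y\|^p$. For polynomials in one variable we write
$$\langle f,g\rangle=\int f\bar g\,d\nu,\qquad [f_1,\dots,f_N]=\frac{\det(f_i(z_j))}{\Delta(z)}.$$
Andr\'eief's formula reads
\begin{equation}\label{an}
\E\Big([f_1,\dots,f_N]\,\overline{[g_1,\dots,g_N]}\Big)=\frac{N!}Z\det\big(\langle f_i,g_j\rangle\big).
\end{equation}
The Schur function of a partition $\lambda$ is $s_\lambda=[z^{\lambda_1+N-1},z^{\lambda_2+N-2},\dots,z^{\lambda_N}]$, and $e_k=s_{(1^k)}$. For random variables we put $\Cov(U,V)=\E U\bar V-\E U\,\E\bar V$, and we write $U\perp V$ if $\E U\bar V=0$.

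The next two lemmas are relations between minors of the moment matrix of $\nu$. They are of the same kind as the Giambelli identities of \cite{bos} and the formulas for characteristic polynomials of \cite{av}.

\begin{lemma}\label{hook}
For all $a,b\geq1$,
$$\Cov(s_{(a,1)},s_{(b)})\,\Var(e_1)=\Cov(s_{(a)},s_{(b)})\,\Cov(e_2,e_1).$$
\end{lemma}
\proof For $\alpha=0,1$ let $L_\alpha$ be the list $z^{N-1},\dots,1$ with $z^{N-1-\alpha}$ removed. Then $s_{(a)}=[z^{N+a-1},L_0]$ and $s_{(a,1)}=[z^{N+a-1},L_1]$. Let $u_a$ be $z^{N+a-1}$ minus its orthogonal projection on the polynomials of degree less than $N$. Replacing $z^{N+a-1}$ by $u_a$ changes each bracket by a constant, and $\E[u_a,L_\alpha]=0$ by (\ref{an}). For the brackets $[u_a,L_\alpha]$ and $[u_b,L_0]$ the matrix in (\ref{an}) is block diagonal. Hence
$$\Cov\big([z^{N+a-1},L_\alpha],s_{(b)}\big)=\langle u_a,u_b\rangle B_\alpha,$$
where $B_\alpha$ does not depend on $a,b$. Both sides of the identity are therefore equal to $\langle u_a,u_b\rangle\langle u_1,u_1\rangle B_0B_1$.\fin

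\begin{lemma}\label{col}
There are numbers $q_1,\dots,q_{N+1}$ such that for $1\leq k\leq l\leq N$ and $0\leq j\leq N$,
\begin{equation}\label{klj}
e_ke_l-e_{k-1}e_{l+1}-q_ke_l+q_{l+1}e_{k-1}\ \perp\ e_j.
\end{equation}
\end{lemma}
\proof Let $P=z^{N+1}+\sum_{i=1}^{N+1}(-1)^iq_iz^{N+1-i}$ be orthogonal to $1,\dots,z^N$. Let $L$ be the list $z^N,\dots,1$ with $z^{N+1-k}$ and $z^{N-l}$ removed. The dual Jacobi-Trudi formula gives
$$[z^{N+1},L]=s_{(2^k1^{l-k})}=e_ke_l-e_{k-1}e_{l+1}.$$
Reordering the monomials gives $[z^{N+1-k},L]=(-1)^{k-1}e_l$ and $[z^{N-l},L]=(-1)^{l-1}e_{k-1}$. The other monomials of $P$ belong to $L$. So the left side of (\ref{klj}) is $[P,L]$. Since $e_j$ is a bracket of monomials of degree at most $N$, the first row of the matrix in (\ref{an}) vanishes.\fin

\section{Law of the entries}
We now prove parts (ii) and (iii) of Theorem \ref{t1}. They follow from Propositions \ref{mean} and \ref{cum}.

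\subsection{The mean}
\begin{proposition}\label{mean}
Under the hypotheses of Theorem \ref{t1}(ii) or (iii), $\E x=0$.
\end{proposition}
\proof Suppose that $m=\E x\neq0$ and put $y=x-m$. Multiplying $x$ by a non-zero constant preserves the hypotheses, so we may assume $m>0$ and $\E|y|^2=1$. Let
$$\kappa=\E y^2,\qquad\gamma=\E y^2\bar y,\qquad\theta=m^nN_1\cdots N_n.$$
When all entries equal $m$, the product has rank one and trace $\theta$. Hence $\E e_1=\theta$ and $\E e_k=0$ for $k\geq2$.

Exchanging two rows of $X_1$ preserves the law of $Y$. If both rows have their index in $I$, it changes the signs of $\det Y[I,I]$ and of $e_N=\det Y$. Summing over $I$ we obtain
\begin{equation}\label{sel}
\E\,e_k\bar e_N^{\,2}=\E\,e_k|e_N|^2=0,\qquad k\geq2.
\end{equation}

\emph{Step 1: $\kappa=0$.} Let first $N\geq3$. By (\ref{sel}), $e_N^2$ is orthogonal to $e_{N-1}$ and $e_N$. By (\ref{klj}) with $k=l=N$, so is $q_Ne_N-q_{N+1}e_{N-1}$. This variable is then orthogonal to itself, and linear independence gives $q_N=q_{N+1}=0$. Now (\ref{klj}) with $(k,l,j)=(N-1,N,0)$ gives $\E\,e_{N-1}e_N=0$.

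We compute this expectation by expanding in the centred entries. Since $\E X_i$ has rank one, each monomial of $e_k$ contains $k$ or $k-1$ centred entries of each factor. The product of two distinct square-free monomials has mean zero. So only the top degree monomials of $e_{N-1}$ contribute, and each has a square of mean $\kappa^{n(N-1)}$. Such a monomial extends to a monomial of (\ref{cb}) with $k=N$ by adding one index to each $I_i$, in $\prod_i(N_i-N+1)$ ways. The composite permutation gains a fixed point, so its sign is unchanged. The added entries contribute $m^n$. Therefore
$$\E\,e_{N-1}e_N=C\,(m\kappa^{N-1})^n,\qquad C>0,$$
and $\kappa=0$.

For $N=2$ we only have to treat $n=1$. The relations $(1,2,0)$ and $(2,2,0)$ of (\ref{klj}) give $\E e_2^2=\theta\,\E e_1e_2$. This reads $4m^2\kappa+2\kappa^2=2m\cdot2m\kappa$, so again $\kappa=0$.

\emph{Step 2: the numbers $q_k$.} Since $\kappa=0$, integrating a polynomial of degree at most two in an entry amounts to replacing that entry by $m$. Hence the relations $(1,l,0)$, $l\geq2$, give $q_3=\dots=q_{N+1}=0$. The relation $(2,N,N)$ and (\ref{sel}) give $q_2\,\E|e_N|^2=0$, so $q_2=0$. The relation $(1,1,0)$ gives $\theta^2=q_1\theta$, so $q_1=\theta$. The relations $(2,2,1)$ and $(1,1,1)$ now become
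\begin{equation}\label{two}
\E\,(e_2^2-e_1e_3)\bar e_1=0,\qquad \E\,(e_1^2-e_2-\theta e_1)\bar e_1=0.
\end{equation}

\emph{Step 3: the contradiction.} In (\ref{two}) we expand $\bar e_1$ as the sum of $\prod_i\overline{(X_i)_{j_ij_{i+1}}}$ over all $j_1,\dots,j_n$, with $j_{n+1}=j_1$. Fix one term and integrate the entries which do not occur in it. This replaces $X_i$ by
$$m\1\1^T+y_i\,\delta_{j_i}\delta_{j_{i+1}}^T,$$
where $\1$ is a vector of ones, $\delta_j$ is a basis vector, and the $y_i$ are independent copies of $y$. The fixed term is $\prod_i(m+\bar y_i)$. The displayed matrix has rank at most two, and its second exterior power is $my_i(\1\wedge\delta_{j_i})(\1\wedge\delta_{j_{i+1}})^T$. So $e_3$ becomes $0$ and $e_2$ becomes $\prod_im(N_i-1)y_i$. The first identity in (\ref{two}) is thus
$$\prod_{i=1}^nN_i(N_i-1)^2m^2\gamma=0,$$
and $\gamma=0$. Consequently $\E\,y^r(m+\bar y)$ equals $m,1,0$ for $r=0,1,2$. On the other hand
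$$2(e_1^2-e_2-\theta e_1)=(\tr Y-\theta)^2+(\tr Y^2-\theta^2).$$
After the replacement this is a polynomial of degree at most two in each $y_i$. Its coefficients are non-negative, and that of $y_1$ is positive. So every term contributes a positive amount to the second expectation in (\ref{two}), which is a contradiction.\fin

\subsection{The higher cumulants}
Let $\kappa_{a,b}$ be the joint cumulant of $a$ copies of $x$ and $b$ copies of $\bar x$.

\begin{lemma}\label{chan}
Let $a\geq2$, $b\geq0$ and $d=a+b$. Suppose that all cumulants of order less than $d$ vanish, except possibly $\kappa_{1,1}$. Then
$$\Cov(s_{(a,1)},s_{(b+1)})=\kappa_{a,b}^{\,n}\prod_{i=1}^nN_i(N_i-1).$$
\end{lemma}
\proof Put $k=a+1$, $l=b+1$ and $\Lambda=\{1,\dots,k\}\sqcup\{\bar1,\dots,\bar l\}$. For a set partition $\tau$ of $\Lambda$, let $\kappa_\tau$ be the product of the cumulants attached to its blocks. Let $v_\tau^M\in(\C^M)^{\otimes\Lambda}$ be the sum of the basis tensors whose index is constant on each block. By independence and the moment-cumulant formula,
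\begin{equation}\label{mc}
\E\big(X_i^{\otimes k}\otimes\bar X_i^{\otimes l}\big)=\sum_\tau\kappa_\tau\,v_\tau^{N_i}\big(v_\tau^{N_{i+1}}\big)^T.
\end{equation}
Let $\Pi$ be the central idempotent of the group algebra of $S_k\times S_l$ for the representation $(a,1)\otimes(l)$, which has dimension $a$. It commutes with the operators (\ref{mc}), and Schur-Weyl duality gives
\begin{equation}\label{sw}
a\,\E\,s_{(a,1)}\bar s_{(l)}=\tr\prod_{i=1}^n\Pi\,\E\big(X_i^{\otimes k}\otimes\bar X_i^{\otimes l}\big).
\end{equation}

If $\kappa_\tau\neq0$, each block of $\tau$ is a pair $\{\alpha,\bar\beta\}$ or has at least $d$ elements. Since $|\Lambda|=d+2$, there are three possibilities.
\begin{enumerate}
\item There is one block. Then $v_\tau$ is $S_k$-invariant and $\Pi v_\tau=0$.
\item All blocks are pairs $\{\alpha,\bar\beta\}$. Then the average of $v_\tau$ over $S_l$ is $S_k$-invariant, and again $\Pi v_\tau=0$.
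\item The blocks are a pair $\{\alpha,\bar\beta\}$ and its complement. We write $\tau=\tau_{\alpha\beta}$. (For $d=2$ we have $k=3$ and $l=1$, so every partition into two pairs is of this type.)
\end{enumerate}
We normalise $x$ throughout this subsection, including in the statement, by $\kappa_{1,1}=1$. Then $\kappa_\tau=\kappa_{a,b}$ in the third case.

Let $V_M:\C^k\otimes\C^l\to(\C^M)^{\otimes\Lambda}$ be the equivariant map $\delta_\alpha\otimes\delta_\beta\mapsto v^M_{\tau_{\alpha\beta}}$. The $i$-th factor in (\ref{sw}) is $\kappa_{a,b}\Pi V_{N_i}V_{N_{i+1}}^T$. The partitions $\tau_{\alpha\beta}$ are distinct because $a\geq2$, and the join of two of them has one block. Hence
$$V_M^TV_M=M(M-1)I+M\1\1^T.$$
On $\C^k\otimes\C^l$ the projection $\Pi$ has rank $a$ and annihilates $\1$. So (\ref{sw}) equals $a\kappa_{a,b}^n\prod_iN_i(N_i-1)$.

Finally $\E s_{(a,1)}=0$. Indeed, in the same expansion without conjugate factors there are $k\leq d+1$ points, and only the partition with one block can occur.\fin

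\begin{proposition}\label{cum}
If (\ref{gas}) holds and $\E x=0$, then $x$ is a centred circular Gaussian.
\end{proposition}
\proof We rescale $x$ so that $\kappa_{1,1}=1$. Distinct square-free monomials in the entries are orthogonal, so $\Cov(e_2,e_1)=0$, while $\Var(e_1)>0$. By Lemma \ref{hook}, $\Cov(s_{(a,1)},s_{(b+1)})=0$ for all $a\geq1$ and $b\geq0$.

Suppose that $\kappa_{a,b}\neq0$ for some $(a,b)\neq(1,1)$, and take $a+b$ minimal. Since $\kappa_{b,a}=\overline{\kappa_{a,b}}$, we may assume $a\geq b$, and then $a\geq2$. This contradicts Lemma \ref{chan}. So $x$ has the moments of a centred circular Gaussian, and that law is determined by its moments.\fin

\section{Correlation functions with an arbitrary kernel}
Theorem \ref{t2} follows from the next two propositions. The first is proved in Appendix B.

\begin{proposition}\label{cont}
If $x$ has a continuous density satisfying (\ref{reg}), the eigenvalues of $Y$ have a density $|\Delta(z)|^2F(z)$, where $F$ is symmetric, positive and continuous on $(\C^*)^N$.
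\end{proposition}

\begin{proposition}\label{rig}
Let $N\geq2$ random points have a density $|\Delta(z)|^2F(z)$, with $F$ symmetric, positive and continuous on $(\C^*)^N$. If they are determinantal, then $F(z)=\prod_i\omega(z_i)$ for some positive continuous function $\omega$ on $\C^*$.
\end{proposition}

We use Menshov's theorem \cite{men} (see also \cite[\S IV.4 and \S I.5]{lv}). It states that if $f$ is continuous and injective on a plane domain, and at every point $z$
\begin{equation}\label{dil}
\lim_{r\to0}\frac{\max_{|w-z|=r}|f(w)-f(z)|}{\min_{|w-z|=r}|f(w)-f(z)|}=1,
\end{equation}
then $f$ or $\bar f$ is holomorphic.\medskip

\noindent{\bf Proof of Proposition \ref{rig}.}

\emph{Step 1: the kernel has rank $N$.} For almost every choice of $N+2$ points, the matrix $M=(K(z_i,z_j))$ has non-zero principal minors of order $N$, and vanishing principal minors of orders $N+1$ and $N+2$. Suppose that it has rank $N+1$. Its adjugate is then $\xi\eta^T$, where $\xi,\eta$ are non-zero right and left null vectors, and $\xi_i\eta_i=0$ for all $i$. But any $N$ columns of $M$ are independent, and so are any $N$ rows. Hence $\xi$ and $\eta$ each have at least $N+1$ non-zero coordinates, which is impossible. So $M$ has rank $N$.

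Fix $N$ of the points generically. The vanishing of the Schur complement gives measurable functions with $K(z,w)=\sum_{i=1}^N\phi_i(z)\psi_i(w)$, for almost every $(z,w)$ and also for $w=z$ and almost every $z$. Thus, almost everywhere,
\begin{equation}\label{bi}
N!\,|\Delta(z)|^2F(z)=\det(\phi_i(z_j))\,\det(\psi_i(z_j)).
\end{equation}

\emph{Step 2: reduction to two points.} Fix distinct $z_3,\dots,z_N\in\C^*$ for which (\ref{bi}) holds for almost every $(z_1,z_2)$. Almost every choice will do. Put $H(z,w)=F(z,w,z_3,\dots,z_N)$. Each determinant in (\ref{bi}) is an alternating form in its first two columns, and it factors through a quotient of dimension two. After absorbing the factor $\prod_{j\geq3}|z-z_j|^2$, we get measurable maps $u,v:\C^*\to\C^2$ and a constant $c_0\neq0$ with
\begin{equation}\label{uv}
\big(u(z)\wedge u(w)\big)\big(v(z)\wedge v(w)\big)=c_0|z-w|^2H(z,w)\quad\text{a.e.}
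\end{equation}
Choose distinct $w_0,w_1,w_2\in\C^*$ such that (\ref{uv}) holds for each pair of them, and for $w=w_i$ and almost every $z$. A linear change of $u$ or $v$ only changes $c_0$. So we may assume that both maps are proportional to $(1,0)$, $(1,1)$, $(0,1)$ at $w_0,w_1,w_2$.

Let $\Omega=\C^*\setminus\{w_2\}$. Taking $w=w_2,w_0,w_1$, we see that $u_1v_1$, $u_2v_2$ and $(u_1-u_2)(v_1-v_2)$ have continuous versions on $\Omega$. The first, which we call $A$, does not vanish. For $f=u_2/u_1$ and $g=v_2/v_1$ we obtain
\begin{equation}\label{fg}
(f(z)-f(w))(g(z)-g(w))=|z-w|^2h(z,w),\qquad h(z,w)=\frac{c_0H(z,w)}{A(z)A(w)},
\end{equation}
almost everywhere. The function $h$ is continuous and has no zero on $\Omega^2$.

The functions $fg$ and $(1-f)(1-g)$ have continuous versions. Hence so do $S=f+g$ and $T^2$, where $T=f-g$. Four times the left side of (\ref{fg}) is $(S(z)-S(w))^2-(T(z)-T(w))^2$, so $T(z)T(w)$ has a continuous version. Either $T=0$ almost everywhere, or we can fix a generic $w$ with $T(w)\neq0$. In both cases $T$ has a continuous version. We may therefore take $f$ and $g$ continuous. Then (\ref{fg}) holds everywhere on $\Omega^2$, and both maps are injective.

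\emph{Step 3: conformality.} Fix $z\in\Omega$. For $w,w'$ on the circle of radius $r$ around $z$, put
$$\zeta=\frac{w'-z}{w-z},\qquad\alpha=\frac{f(w')-f(z)}{f(w)-f(z)},\qquad\beta=\frac{g(w')-g(z)}{g(w)-g(z)}.$$
By (\ref{fg}), uniformly as $r\to0$,
$$\alpha\beta=1+o(1),\qquad(\alpha-1)(\beta-1)=|\zeta-1|^2+o(1).$$
Hence $\alpha+\beta=\zeta+\bar\zeta+o(1)$. So $\alpha,\beta$ are the roots of a monic quadratic polynomial whose coefficients are within $o(1)$ of those of $(t-\zeta)(t-\bar\zeta)$. It follows that $|\alpha|$ and $|\beta|$ tend to $1$ uniformly. Thus $f$ and $g$ satisfy (\ref{dil}), and each is holomorphic or antiholomorphic.

An injective holomorphic function on the sphere minus finitely many points is a M\"obius map. Therefore $|f(z)-f(w)|/|z-w|$ has the form $b(z)b(w)$, and the same is true for $g$. Taking moduli in (\ref{fg}), we find that $H$ has this form on $\Omega^2$. By continuity,
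$$H(z,w)H(z',w')=H(z,w')H(z',w)$$
for all $z,w,z',w',z_3,\dots,z_N\in\C^*$. So $F(z_1,z_2,\dots,z_N)/F(1,z_2,\dots,z_N)$ does not depend on $z_2$. By symmetry it depends on $z_1$ only, and the product form follows.\fin

\begin{remark}
{\rm Proposition \ref{rig} applies to other models. Let $G$ be a standard Ginibre matrix and $A$ a fixed matrix. Then $G+A$ has determinantal eigenvalues only if $A$ is scalar. Indeed, put $M=U^*AU$. By (\ref{schur}) below,
$$F(z)=C\int_{U(N)}e^{-\sum_i|z_i-M_{ii}|^2-\sum_{i>j}|M_{ij}|^2}\,dU.$$
This is proportional to the density of $(M_{ii}+g_i)_i$, where the $g_i$ are independent standard complex Gaussians and $U$ is independent of them, with a positive density. If $F$ is a product, the $M_{ii}$ are uncorrelated. Their sum is the constant $\tr A$, so each is constant, and $A$ is scalar.}
\end{remark}

\appendix
\section{Small values of the coefficients}
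We list the entries of the $n$ factors as a vector ${\bf x}\in\C^D$. For ${\bf r}\in[1,\infty)^D$ let $\D_{\bf r}$ be the polydisc with centre $0$ and radii ${\bf r}$. We need an estimate which is uniform in ${\bf r}$.

\begin{lemma}\label{ball}
Let ${\bf x}$ be uniform on $\D_{\bf r}$ and $0<\sigma<1$. For all $a_1,\dots,a_N\in\C$ and $\delta>0$,
$$\P\big(|e_k({\bf x})-a_k|\leq\delta,\ k=1,\dots,N\big)\leq4^{D+1}(1-\sigma)^{-D}\delta^{2N\sigma}.$$
\end{lemma}

We use the following case of Berndtsson's complex Pr\'ekopa theorem \cite[Theorem 1.2]{be}. Let $\D$ be a polydisc with centre $0$. Let $\Phi(t,\xi)$ be smooth and plurisubharmonic for $t\in\C$ and $\xi$ near $\overline{\D}$, and invariant under $\xi\mapsto e^{i\vartheta}\xi$. Then $-\log\int_\D e^{-\Phi(t,\xi)}d\xi$ is subharmonic in $t$. The idea of degenerating a product of minors to a square-free product of antidiagonals comes from Knutson \cite{kn}.\medskip

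\proof We add a variable $x_0$ and consider the homogeneous polynomial
$$Q(x_0,{\bf x})=\prod_{k=1}^N\big(e_k({\bf x})-a_kx_0^{nk}\big).$$
Give the weight $(i+j)^2$ to the entry $(i,j)$ of each factor, and the weight $(N+2)^2$ to $x_0$. For $k$ entries in distinct rows and columns we have $\sum(i+j)\geq k(k+1)$. So their total weight is at least $k(k+1)^2$, with equality only for the antidiagonal $i+j=k+1$. By (\ref{cb}), the $k$-th factor of $Q$ has a unique term of least weight. Up to sign it is the product of these antidiagonal entries in all the $X_i$. The antidiagonals are disjoint, so the term $Q_0$ of least weight $w_0$ in $Q$ is, up to sign, a square-free monomial in ${\bf x}$.

Multiply each variable of $Q$ by $t$ raised to its weight, divide by $t^{w_0}$, and call the result $Q_t$. It is a polynomial in $(t,x_0,{\bf x})$, equal to $Q_0$ at $t=0$ and to $Q$ at $t=1$. Let $x_0$ be uniform on the unit disc and independent of ${\bf x}$. We apply Berndtsson's theorem to $\Phi=\sigma\log(|Q_t|^2+\eta)$, $\eta>0$. The resulting subharmonic function depends only on $|t|$, so its value at $0$ is at most its value at $1$. Letting $\eta\to0$,
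$$\E|Q|^{-2\sigma}\leq\E|Q_0|^{-2\sigma}\leq(1-\sigma)^{-D},$$
because all radii are at least one.

Let $B\subset\C^D$ be the set defined by the inequalities of the lemma. Given $x_0$ with $|x_0|\geq\frac12$, the vector ${\bf x}/x_0$ is uniform on a polydisc which contains $\D_{\bf r}$ and has at most $4^D$ times its volume. If ${\bf x}/x_0\in B$, then $|Q(x_0,{\bf x})|\leq\delta^N$ by homogeneity. Hence
$$\tfrac34\,4^{-D}\,\P({\bf x}\in B)\leq\P(|Q|\leq\delta^N)\leq(1-\sigma)^{-D}\delta^{2N\sigma}.$$
This proves the lemma.\fin

\section{Continuity of the density}
We prove Proposition \ref{cont}. If an $N\times N$ matrix has a density $q$, the Schur decomposition \cite[Section 6.3]{hkpv} shows that its eigenvalues have the density $|\Delta|^2F$, where
\begin{equation}\label{schur}
F(z)=c_N\int_{U(N)}\int q\big(U(\diag(z)+T)U^*\big)\,dT\,dU
\end{equation}
and $T$ runs over the strictly upper triangular matrices.

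Let $p\geq0$ be integrable on $\C^D$. The matrix $B=X_2\cdots X_n$ (with $B=I$ if $n=1$) has rank $N$ almost everywhere. Put $B^+=(B^*B)^{-1}B^*$. We have the orthogonal decomposition $X_1=YB^++W$ with $WB=0$. So the image of $p\,d{\bf x}$ under the product map has the density
\begin{equation}\label{q}
q(Y)=\int\det(B^*B)^{-N}\int_{WB=0}p(YB^++W,X_2,\dots,X_n)\,dW\,dX_2\cdots dX_n.
\end{equation}
Let $F_p$ be given by (\ref{schur}) and (\ref{q}). It is linear and monotone in $p$, and positive if $p$ is positive. It is symmetric almost everywhere, hence everywhere on $(\C^*)^N$ when it is continuous there. Fix a compact set ${\cal K}\subset(\C^*)^N$. The constants below may depend on ${\cal K}$.

\emph{Compact support.} Suppose that $p$ is continuous and vanishes when some entry exceeds $2R$ in modulus, $R\geq1$. Let $z\in{\cal K}$. Where the integrand is non-zero, $W$ and the $X_i$ are $O(R)$ and $T$ is $O(R^n)$. Moreover
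$$c\leq|\det Y|^2\leq\|X_1\|^{2N}\det(B^*B),$$
so $\det(B^*B)^{-1}$ and $\|B^+\|$ are bounded by a constant times a power of $R$. By dominated convergence, $F_p$ is continuous on ${\cal K}$. If $p$ has a Lipschitz constant at most $C$, the same bounds show that $F_p$ has a Lipschitz constant at most $CR^L$ on ${\cal K}$, where $L$ depends only on the dimensions.

\emph{A better bound.} Let $\chi:\C\to[0,1]$ be Lipschitz, equal to $1$ for $|x|\leq1$ and to $0$ for $|x|\geq2$. For ${\bf r}\in[1,\infty)^D$ put $R=\max_\alpha r_\alpha$ and
$$p_{\bf r}({\bf x})=\prod_{\alpha=1}^Dr_\alpha^{-2}\chi(x_\alpha/r_\alpha),\qquad F_{\bf r}=F_{p_{\bf r}}.$$
The function $p_{\bf r}$ is Lipschitz uniformly in ${\bf r}$, and is at most a constant times the uniform density on $\D_{2{\bf r}}$.

The map $z\mapsto(e_1,\dots,e_N)$ has degree $N!$ and real Jacobian $|\Delta|^2$. So under $p_{\bf r}\,d{\bf x}$ the vector $(e_1,\dots,e_N)$ has the density $N!\,F_{\bf r}$. Let $z\in{\cal K}$ and $\delta\leq\delta_0$, with $\delta_0$ small. If each $e_k$ moves by at most $\delta$, the roots, suitably ordered, move by at most $C\delta^{1/N}$ and stay in a fixed compact subset of $(\C^*)^N$. The Lipschitz bound on that set and Lemma \ref{ball} give
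$$(\pi\delta^2)^N\big(F_{\bf r}(z)-CR^L\delta^{1/N}\big)\leq C_\sigma\delta^{2N\sigma}.$$
We take $\delta=\delta_0R^{-LN}$, and $\sigma$ so close to $1$ that $2LN^2(1-\sigma)\leq\epsilon/2$. This gives
\begin{equation}\label{sup}
\sup_{\cal K}F_{\bf r}\leq CR^{\epsilon/2}.
\end{equation}

\emph{Summation.} By a continuous partition of unity, write $\varphi=\sum_{j\geq0}\varphi_j$, where $\varphi_0\geq0$ is supported in $|x|\leq1$ and $\varphi_j\geq0$ in $2^{j-2}\leq|x|\leq2^j$. By (\ref{reg}), $\varphi_j(x)\leq C2^{-(2+\epsilon)j}\chi(x/2^j)$. For a multi-index ${\bf j}$ put $|{\bf j}|=\sum_\alpha j_\alpha$, $r_\alpha=2^{j_\alpha}$ and $p^{\bf j}({\bf x})=\prod_\alpha\varphi_{j_\alpha}(x_\alpha)$. Then $p^{\bf j}\leq C2^{-\epsilon|{\bf j}|}p_{\bf r}$ and $R\leq2^{|{\bf j}|}$. By (\ref{sup}),
$$\sup_{\cal K}F_{p^{\bf j}}\leq C\,2^{-\epsilon|{\bf j}|/2}.$$
So $F=\sum_{\bf j}F_{p^{\bf j}}$ is a uniformly convergent series of continuous functions on ${\cal K}$. It is positive because $\varphi$ is positive.\fin

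\end{document}
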